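\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{prob}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{A Short Proof by Sorting of Leader-following Positive Consensus Over Time-varying Rooted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: This paper gives a short, self-contained proof of the theorem of Li, Zhang, Tang, and Li on leader-following consensus for heterogeneous discrete-time positive systems. The theorem concerns a marginally stable positive leader and positively stabilizable single-input single-output followers whose regulator equations have nonnegative solutions. We sort the errors of the distributed observer by size. The sorted errors obey one scalar inequality that does not depend on the graph, and a weighted sum of it gives exponential convergence. No Kronecker products, graph spectra, or theorems on products of stochastic matrices are needed. The original controllers and gain range are kept, and the graph is only required to contain, at each time, a directed path from the leader to every follower. The output feedback theorem for positively detectable followers is proved as well.

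\section{Introduction}

In leader-following consensus, a group of agents must track the output of a leader that only some of them can observe \cite{hong}. When the agents have different dynamics, a standard remedy is a distributed observer, by which each follower estimates the state of the leader \cite{su}. If the agents are positive systems, their states must also stay nonnegative during the transient \cite{farina,valcher}.

Li, Zhang, Tang, and Li \cite[Theorems 1 and 2]{li} showed that an observer-based design meets both requirements under arbitrary switching among connected graphs with bidirectional links between followers. The main difficulty is the convergence of the observer. They stack the errors by Kronecker products, import the positive definiteness of the grounded Laplacians from \cite{hong}, diagonalize each of them, and bound the eigenvalues to obtain a common quadratic Lyapunov function.

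A second route is available from work without positivity constraints. Liu and Huang \cite{liu} factor the observer error into a power of the leader's matrix and a product of substochastic matrices. Their argument is brief because the decay of this product is taken from Moreau's consensus theorem \cite{moreau}. Direct proofs of such convergence results follow the spread of information over windows of many steps \cite{cao,charron}.

We show that a single time step and a single scalar inequality suffice, once the errors are indexed by rank instead of by agent. Every proper set of agents containing the leader has an outgoing edge. Applied to the $r$ agents with the smallest errors, this fact bounds $r+1$ errors at the next step. The argument combines two earlier ideas: the comparison inequality of Angeli and Bliman \cite{angeli}, which they proved for a fixed hierarchy of agents, and the geometrically weighted sums of sorted states of Hendrickx and Tsitsiklis \cite{hendrickx}, which they used for cut-balanced networks.

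The contributions are the following.
\begin{itemize}
\item Both theorems of \cite{li} are proved in full. The only result used without proof is that a matrix is Schur if and only if its powers tend to zero, in which case they do so geometrically.
\item The shorter argument needs fewer hypotheses. The links between followers may be directed and need not form a strongly connected graph, provided the leader reaches every follower at each time. The distributed observer may start from any nonnegative values.
\end{itemize}

Section \ref{sec:pre} states the problem, and Section \ref{sec:main} proves the theorems. Section \ref{sec:discuss} compares the argument with earlier ones, Section \ref{sec:example} works out a small example, and Section \ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:pre}

This section fixes the notation and recalls the setting of \cite{li}.

\subsection{Graph theory}

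The leader is node $0$, the followers form the set $\bar\N=\{1,\dots,N\}$, and $\N=\{0\}\cup\bar\N$. At time $k\in\Z_+=\{0,1,\dots\}$, the digraph $\G(k)=(\N,\E(k))$ contains the edge $(j,i)$ when follower $i$ receives information from agent $j\neq i$. We put $a_{ij}(k)=1$ in that case and $a_{ij}(k)=0$ otherwise.

A digraph is \emph{rooted at $0$} if there is a directed path from $0$ to every other node. In such a digraph, every set $S$ with $0\in S\subsetneq\N$ has an outgoing edge, since a path from $0$ to a node outside $S$ must leave $S$.

\subsection{Positive system}

The relations $\geq$ and $\leq$ are entrywise, while $\succ$ and $\preceq$ refer to definiteness of symmetric matrices. The system $x(k+1)=Ax(k)+Bu(k)$, $y(k)=Cx(k)$ is \emph{positive} if nonnegative initial states and inputs produce nonnegative states and outputs. This is equivalent to $A,B,C\geq 0$: test on unit vectors for one direction, and use induction on $k$ for the other.

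A square matrix is \emph{Schur} if its eigenvalues lie in the open unit disc. The system is \emph{positively stabilizable} if $A+BK$ is nonnegative and Schur for some $K$, and \emph{positively detectable} if the same holds with $(A^\top,C^\top)$ in place of $(A,B)$. The following fact is quoted in \cite{li} from \cite{roszak}. It has a direct proof.

\begin{lem}\label{lem:sign}
For a positively stabilizable positive system with a single input, there is a row $K\leq 0$ such that $A+BK$ is nonnegative and Schur.
\end{lem}
\begin{proof}
Let $A+BK'$ be nonnegative and Schur, and obtain $K$ by replacing the positive entries of $K'$ with zeros. Every column of $A+BK$ is a column of $A$ or of $A+BK'$, so $0\leq A+BK\leq A+BK'$. Hence $0\leq(A+BK)^k\leq(A+BK')^k\to 0$.
\end{proof}

\subsection{Problem formulation}

The followers are positive, positively stabilizable systems
\begin{equation}\label{follower}
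x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad y_i(k)=C_ix_i(k),\qquad i\in\bar\N,
\end{equation}
with $x_i\in\R^{n_i}$ and $u_i,y_i\in\R$. The leader is
\begin{equation}\label{leader}
x_0(k+1)=A_0x_0(k),\qquad y_0(k)=C_0x_0(k),
\end{equation}
with $x_0\in\R^{n_0}$ and $y_0\in\R$.

\begin{ass}\label{ass:leader}
$A_0\geq 0$, $C_0\geq 0$, and $A_0^\top P_0A_0\preceq P_0$ for some $P_0\succ 0$.
\end{ass}

Thus the norm $\|z\|=(z^\top P_0z)^{1/2}$ on $\R^{n_0}$ satisfies $\|A_0z\|\leq\|z\|$.

\begin{ass}\label{ass:graph}
For every $k\in\Z_+$, the digraph $\G(k)$ is rooted at $0$.
\end{ass}

Both assumptions are implied by their counterparts in \cite{li}, where in addition $P_0$ is diagonal and the subgraph of followers is bidirected and strongly connected. The switching is arbitrary.

\begin{prob}\label{prob}
Find distributed controllers such that, whenever the initial states of all agents are nonnegative, every follower $i$ satisfies
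\begin{itemize}
\item[1)] $x_i(k)\geq 0$ for all $k\in\Z_+$;
\item[2)] $e_i(k)=y_i(k)-y_0(k)\to 0$ as $k\to\infty$.
\end{itemize}
\end{prob}

\section{Main Result}\label{sec:main}

We treat the distributed observer first and then the two controllers, all of which are those of \cite{li}. The remaining hypothesis is also unchanged.

\begin{ass}\label{ass:reg}
For each $i\in\bar\N$, there are matrices $X_i\geq 0$ and $U_i\geq 0$ with
\begin{equation}\label{regulator}
X_iA_0=A_iX_i+B_iU_i,\qquad C_iX_i=C_0.
\end{equation}
\end{ass}

With the convention $w_0=x_0$, follower $i$ estimates $x_0$ by
\begin{equation}\label{observer}
w_i(k+1)=A_0w_i(k)+\mu A_0\sum_{j\in\N}a_{ij}(k)\bigl(w_j(k)-w_i(k)\bigr).
\end{equation}

\begin{lem}\label{lem:observer}
Let Assumptions \ref{ass:leader} and \ref{ass:graph} hold, let $0<\mu\leq\frac{1}{N+1}$, and let $w_i(0)\geq 0$ for all $i\in\N$. Then $w_i(k)\geq 0$ for all $i$ and $k$, and $w_i(k)-x_0(k)\to 0$ exponentially.
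\end{lem}
\begin{proof}
Equations \eqref{leader} and \eqref{observer} read $w_i(k+1)=A_0\sum_{j}p_{ij}(k)w_j(k)$ for $i\in\N$, where
\[
p_{ij}(k)=\mu a_{ij}(k)\quad(j\neq i),\qquad p_{ii}(k)=1-\mu\sum_{j}a_{ij}(k)\geq 1-N\mu\geq\mu.
\]
These weights are nonnegative, so $w_i(k)\geq 0$ by induction. They sum to one over $j$, so the errors $d_i=\|w_i-x_0\|$ satisfy
\begin{equation}\label{average}
d_i(k+1)\leq\sum_{j\in\N}p_{ij}(k)\,d_j(k).
\end{equation}

At each time, sort the $N+1$ errors as $0=s_0(k)\leq s_1(k)\leq\dots\leq s_N(k)$, listing the leader first. For $1\leq r\leq N$, let $S$ be the set of the first $r$ nodes in the list at time $k$. By Assumption \ref{ass:graph}, an edge of $\G(k)$ leads from $S$ to a node outside $S$. That node gives weight $\mu$ to a member of $S$, and each member of $S$ gives weight at least $\mu$ to itself. By \eqref{average}, these $r+1$ nodes all have error at most $\mu s_{r-1}(k)+(1-\mu)s_N(k)$ at time $k+1$. Therefore
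\begin{equation}\label{key}
s_r(k+1)\leq\mu s_{r-1}(k)+(1-\mu)s_N(k),\qquad r=1,\dots,N.
\end{equation}

Put $V=\sum_{r=1}^N\mu^{N-r}s_r$. Multiplying \eqref{key} by $\mu^{N-r}$, summing over $r$, and using $s_0=0$, we get
\begin{equation}\label{decrease}
V(k+1)\leq\bigl(V(k)-s_N(k)\bigr)+(1-\mu^N)s_N(k)=V(k)-\mu^Ns_N(k).
\end{equation}
Since $(1-\mu)V\leq s_N\leq V$, it follows that $d_i(k)\leq V(k)\leq\bigl(1-(1-\mu)\mu^N\bigr)^kV(0)$.
\end{proof}

Now take any $K_{1i}\leq 0$ for which $F_i=A_i+B_iK_{1i}$ is nonnegative and Schur; Lemma \ref{lem:sign} provides one. Then $K_{2i}=U_i-K_{1i}X_i\geq 0$. The state feedback controller consists of \eqref{observer} and
\begin{equation}\label{state}
u_i(k)=K_{1i}x_i(k)+K_{2i}w_i(k).
\end{equation}
The next statement contains Theorem 1 of \cite{li}, in which $\mu<\frac{1}{N+1}$ and $w_i(0)=0$.

\begin{thm}\label{thm:state}
Let Assumptions \ref{ass:leader}--\ref{ass:reg} hold, let $0<\mu\leq\frac{1}{N+1}$, and let $w_i(0)\geq 0$ for $i\in\bar\N$. Then the controller \eqref{observer}, \eqref{state} solves Problem \ref{prob}, and the tracking errors decay exponentially.
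\end{thm}
\begin{proof}
By \eqref{state} and \eqref{regulator}, respectively,
\begin{align*}
x_i(k+1)&=F_i\,x_i(k)+B_iK_{2i}\,w_i(k),\\
X_ix_0(k+1)&=F_i\,X_ix_0(k)+B_iK_{2i}\,x_0(k).
\end{align*}
As $F_i$, $B_iK_{2i}$, and $w_i(k)$ are nonnegative, the first line gives $x_i(k)\geq 0$. Subtract the second line from the first and iterate. With $\tilde x_i=x_i-X_ix_0$ and $v_i=B_iK_{2i}(w_i-x_0)$, this yields
\begin{equation}\label{convolution}
\tilde x_i(k)=F_i^k\tilde x_i(0)+\sum_{t=0}^{k-1}F_i^{k-1-t}v_i(t).
\end{equation}
By the Schur property and Lemma \ref{lem:observer}, both $F_i^k$ and $v_i(k)$ are $O(q^k)$ for some $q\in(0,1)$. Hence $e_i(k)=C_i\tilde x_i(k)=O(kq^k)$.
\end{proof}

Suppose next that follower $i$ measures only $y_i$ and is positively detectable. Take any $K_{3i}\geq 0$ for which $A_i-K_{3i}C_i$ is nonnegative and Schur; Lemma \ref{lem:sign} applied to $(A_i^\top,C_i^\top)$ provides one. The output feedback controller consists of \eqref{observer} and
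\begin{equation}\label{output}
\begin{aligned}
u_i(k)&=K_{1i}\eta_i(k)+K_{2i}w_i(k),\\
\eta_i(k+1)&=(A_i-K_{3i}C_i)\eta_i(k)+B_iu_i(k)+K_{3i}y_i(k),\qquad\eta_i(0)=0.
\end{aligned}
\end{equation}
The following statement contains Theorem 2 of \cite{li}.

\begin{thm}\label{thm:output}
Under the hypotheses of Theorem \ref{thm:state}, let every follower also be positively detectable. Then the controller \eqref{observer}, \eqref{output} solves Problem \ref{prob}, and the tracking errors decay exponentially.
\end{thm}
\begin{proof}
By \eqref{follower} and \eqref{output}, $x_i(k)-\eta_i(k)=(A_i-K_{3i}C_i)^kx_i(0)$. Replacing \eqref{state} with \eqref{output} therefore adds the term $-B_iK_{1i}(A_i-K_{3i}C_i)^kx_i(0)$ to the recursion for $x_i(k+1)$, and hence to $v_i(k)$ in \eqref{convolution}. This term is nonnegative because $K_{1i}\leq 0$, and it decays exponentially. Both conclusions follow as in Theorem \ref{thm:state}.
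\end{proof}

\section{Discussion}\label{sec:discuss}

The proofs are complete. The remarks below explain the role of sorting and the origin of each ingredient.

\subsection{A common copositive Lyapunov function after sorting}\label{sec:copositive}

It is observed in \cite[Section 4.1]{li} that the observer errors may admit no common linear copositive Lyapunov function, and a quadratic function is used there instead. The example has $A_0=1$ and two mutually linked followers, with the leader informing follower $1$ in $\G_1$ and follower $2$ in $\G_2$. For $x_0-w_i\geq 0$, the vector $(d_1,d_2)^\top$ is multiplied at each step by
\begin{equation}\label{two}
\begin{bmatrix}1-2\mu&\mu\\ \mu&1-\mu\end{bmatrix}
\quad\text{or}\quad
\begin{bmatrix}1-\mu&\mu\\ \mu&1-2\mu\end{bmatrix}.
\end{equation}
Strict decrease of $c_1d_1+c_2d_2$ would require $c_2>c_1$ for the first matrix and $c_1>c_2$ for the second.

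This conflict disappears when the weights are attached to ranks. The function $V$ is linear and copositive in the sorted errors, and by \eqref{decrease} the same $V$ serves every digraph rooted at $0$. For \eqref{two}, it is $\max\{d_1,d_2\}+\mu\min\{d_1,d_2\}$.

\subsection{Relationships with existing results}

The controllers and the sign argument for positivity are due to \cite{li}, and the coordinates $x_i-X_ix_0$ are standard in output regulation \cite{su}. The simplification lies mainly in Lemma \ref{lem:observer}, where \eqref{key} and \eqref{decrease} replace the whole spectral analysis. One price is a more conservative estimate of the rate. For bidirected graphs, the eigenvalue bound inside the proof in \cite{li} can be much better than $1-(1-\mu)\mu^N$. The statements in \cite{li} do not specify a rate.

Convergence of distributed observers over directed graphs is not new. For normalized weights, \cite{liu} proves it even for jointly connected graphs and any leader with spectral radius at most one. That proof uses the theorem of \cite{moreau}, the equivalence of uniform asymptotic and exponential stability, and a Kronecker factorization. None of these is needed here. The outgoing-edge observation also underlies the classical window arguments \cite{cao,charron}, which apply it at successive times to control a product of matrices and then iterate over windows. We apply it to all ranks at one time, so no such product is formed.

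The closest relative of \eqref{key} is \cite[Theorem 2]{angeli}. With $\alpha^*=\mu$ and $\beta^*=0$ in the notation of that paper, it is the same recursion for the diameters of a nested family of sets of agents. That family must be fixed in time, which here would require some follower to hear the leader at every step. This fails as soon as the two graphs in \eqref{two} alternate. Sorting selects a new family at each step and so removes the requirement.

Geometrically weighted sums of sorted states appear in \cite{hendrickx} as monotone quantities for cut-balanced systems in continuous time. Sorting was carried over to discrete time in \cite{bolouki}, and to averaging inequalities such as \eqref{average} in \cite{proskurnikov}. Those sorting arguments rest on reciprocity between groups of agents, which fails between a leader and its followers. Inequality \eqref{key} needs no reciprocity and gives a strict decrease of $V$ at every step.

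\section{Example}\label{sec:example}

Consider the two followers of Section \ref{sec:copositive} with $\mu=1/4$, $x_0\equiv 1$, and $w_1(0)=w_2(0)=0$. Let the graphs alternate, starting with $\G_1$. Exact calculation from \eqref{two} gives
\[
\begin{array}{c|cccc}
k&0&1&2&3\\ \hline
d_1(k)&1&3/4&13/16&37/64\\
d_2(k)&1&1&11/16&23/32\\
V(k)&5/4&19/16&63/64&221/256
\end{array}
\]
The largest error is unchanged in the first step, and $d_1$ increases in the second. Nevertheless $V$ decreases at every step, with equality in \eqref{decrease} at $k=0$.

\section{Conclusion}\label{sec:conclusion}

The positive consensus theorems of \cite{li} follow from one inequality for the sorted observer errors, together with the usual tracking calculation. The proof is elementary and, under the same hypotheses on the agents, applies to arbitrary switching among digraphs rooted at the leader.

\begin{thebibliography}{99}

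\bibitem{hong} Y. Hong, J. Hu, and L. Gao, ``Tracking control for multi-agent consensus with an active leader and variable topology,'' \emph{Automatica}, vol. 42, no. 7, pp. 1177--1182, 2006.

\bibitem{su} Y. Su and J. Huang, ``Cooperative output regulation of linear multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 4, pp. 1062--1066, 2012.

\bibitem{farina} L. Farina and S. Rinaldi, \emph{Positive Linear Systems: Theory and Applications}. New York: Wiley, 2000.

\bibitem{valcher} M. E. Valcher and P. Misra, ``On the stabilizability and consensus of positive homogeneous multi-agent dynamical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 7, pp. 1936--1941, 2014.

\bibitem{li} R. Li, Y. Zhang, Y. Tang, and S. Li, ``Observer-based leader-following consensus for positive multi-agent systems over time-varying graphs,'' arXiv:2208.10051, 2022.

\bibitem{liu} T. Liu and J. Huang, ``Discrete-time distributed observers over jointly connected switching networks and an application,'' arXiv:1812.01407, 2018.

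\bibitem{moreau} L. Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Trans. Autom. Control}, vol. 50, no. 2, pp. 169--182, 2005.

\bibitem{cao} M. Cao, A. S. Morse, and B. D. O. Anderson, ``Reaching a consensus in a dynamically changing environment: A graphical approach,'' \emph{SIAM J. Control Optim.}, vol. 47, no. 2, pp. 575--600, 2008.

\bibitem{charron} B. Charron-Bost, M. F\"ugger, and T. Nowak, ``Approximate consensus in highly dynamic networks: The role of averaging algorithms,'' arXiv:1408.0620, 2014.

\bibitem{angeli} D. Angeli and P.-A. Bliman, ``Tight estimates for convergence of some non-stationary consensus algorithms,'' arXiv:0706.0630, 2007.

\bibitem{hendrickx} J. M. Hendrickx and J. N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems (extended version),'' arXiv:1102.2361, 2011.

\bibitem{roszak} B. Roszak and E. J. Davison, ``Necessary and sufficient conditions for stabilizability of positive LTI systems,'' \emph{Syst. Control Lett.}, vol. 58, no. 7, pp. 474--481, 2009.

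\bibitem{bolouki} S. Bolouki and R. P. Malham\'e, ``Linear consensus algorithms based on balanced asymmetric chains,'' arXiv:1204.6093, 2012.

\bibitem{proskurnikov} A. V. Proskurnikov, G. Calafiore, and M. Cao, ``Recurrent averaging inequalities in multi-agent control and social dynamics modeling,'' arXiv:1910.14465, 2019.

\end{thebibliography}

\end{document}
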